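# Two Moments Suffice: A Short Proof for Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued function on $\mathbb{F}_2^n$ is $s$-Fourier sparse if it is a linear combination of at most $s$ characters. The main theorem of Ghosh and Roy (NeurIPS 2025) states that this property has a nonadaptive tolerant tester, in squared $\ell_2$-distance, making $\tilde O(s/\epsilon^2)$ queries.

We give a one-page proof of that theorem, with the sharper bound $72s/\epsilon^2$. The tester reads the function on one random affine subspace and computes one Fourier transform. The analysis finds the mean of the resulting vector of Fourier weights, bounds its mean squared length, and expands a square. It needs no collision analysis, no separate estimation of coefficients, and no union bound. An independent argument shows that the query bound is optimal for nonadaptive testers, up to a constant factor.

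## 1 Introduction

Many algorithms in learning theory and signal processing are fast because their input is nearly a combination of a few Fourier characters. Before running such an algorithm, one would like to check this assumption, at a cost that does not grow with the number of variables.

To make the question precise, for $f:\mathbb{F}_2^n\to\mathbb{R}$ write $\|f\|_2^2=\mathbb{E}_x[f(x)^2]$, with $x$ uniform. Let $\mathcal F_s$ be the set of functions with at most $s$ nonzero Fourier coefficients, and put

$$\operatorname{dist}_2^2(f,\mathcal F_s)=\min_{g\in\mathcal F_s}\|f-g\|_2^2 .$$

**Problem 1.1.** *Let $s$ be a positive integer, $\epsilon\in(0,1]$ and $\delta\in[0,1]$. Using queries to an unknown $f:\mathbb{F}_2^n\to\mathbb{R}$ with $\|f\|_2=1$, give the following answer with probability at least $2/3$:*

- **(Close):** *YES, if $\operatorname{dist}_2^2(f,\mathcal F_s)\le\delta$.*
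- **(Far):** *NO, if $\operatorname{dist}_2^2(f,\mathcal F_s)\ge\delta+\epsilon$.*

The main theorem of Ghosh and Roy [3, Theorem 1.2] solves this problem with $\tilde O(s/\epsilon^2)$ nonadaptive queries. Our contribution is a simpler proof, which also removes the logarithmic factors.

**Theorem 1.2.** *For all $n,s,\epsilon,\delta$, Problem 1.1 has a nonadaptive algorithm that makes at most $72s/\epsilon^2$ queries.*

We prove this in Section 3, assuming nothing about $f$ beyond $\|f\|_2=1$. As a complement, Section 4 shows that the bound has the right order in both parameters.

**Theorem 1.3.** *For every positive integer $s$ and every $\epsilon\in(0,1/4]$, there is a $\delta\in[0,1]$ such that, for all sufficiently large $n$, any nonadaptive algorithm for Problem 1.1 needs at least $s/(43\epsilon^2)$ queries.*

### 1.1 Related works

Gopalan et al. [5] gave the first tester for Fourier sparsity, for Boolean functions under Hamming distance. Building on Feldman et al. [1], they hash the frequencies into *buckets*, the cosets of a random subspace. The Hamming-distance problem has recently been revisited by Ghosh, Maitra and Roy [2].

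Two works on the $\ell_2$ problem are closest to ours. Yaroslavtsev and Zhou [8] state a bound of $\tilde O(s/\epsilon^4)$. They analyze a hashing error, through collision probabilities, and then an estimation error, through medians of sampled bucket weights. Ghosh and Roy [3] restrict $f$ to a random affine subspace of dimension $\Theta(\log(s^2/\epsilon^2))$. Their argument combines a lemma separating the heavy frequencies, a tail bound for each restricted coefficient, and median-of-means estimates of all these coefficients. The passage from individual coefficients to the sum of the largest $s$ squares is among the details they defer to a full version.

We borrow from both. Testing the spectrum of a random affine restriction is the approach of [3]. Comparing a bucket's total weight with its largest weight, and paying $\sqrt s$ by Cauchy–Schwarz, comes from [8, Section 3.1]. Two further ingredients are classical: the limited independence of the points of a random subspace, familiar from Rackoff's proof of the Goldreich–Levin theorem [4], and the Fourier formula for the Gowers $U^2$ norm [6]. What we add is the moment comparison in Lemmas 3.1 and 3.2, which controls the hashing and estimation errors together.

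Ghosh and Roy also state an $\Omega(s)$ lower bound for adaptive, non-tolerant testing of Boolean functions. That is a separate statement from our Theorem 1.3, and we neither use nor reprove it.

### 1.2 Proof Sketch of Theorem 1.2

Restricting $f$ to an affine subspace with $N$ points merges its frequencies into $N$ buckets. On average, a squared coefficient of the restriction equals the total weight of its bucket, so it is at least the largest weight in that bucket. On the other hand, any three points of the subspace are independent, so the sum of fourth powers of the coefficients grows by only $O(1/N)$ on average. (For unbounded $f$ this requires correcting one diagonal term.) Together, these facts force the squared coefficients to lie within Euclidean distance $O(1/\sqrt N)$ of both the bucket totals and the bucket maxima. Every sum of $s$ of them is then accurate to $O(\sqrt{s/N})$, however the $s$ buckets are chosen.

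### 1.3 Proof Sketch of Theorem 1.3

We fill a hidden affine subspace of density about $1/s$ with biased random signs. The bias determines the distance to $\mathcal F_s$. Estimating it takes $\Omega(1/\epsilon^2)$ signs, and only about one nonadaptive query in $s$ reveals a sign.

## 2 Background

Let $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ and $\hat f(\alpha)=\mathbb{E}_x[f(x)\chi_\alpha(x)]$, so that $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$. The following identities hold for every real-valued $f$. Each follows by substituting the Fourier expansion (see [7]).

- **Parseval:** $\|f\|_2^2=\sum_\alpha\hat f(\alpha)^2$.
- **Autocorrelation:** the function $z\mapsto\mathbb{E}_x[f(x)f(x+z)]$ has Fourier coefficients $\hat f(\alpha)^2$.
- **Fourth moment:** for independent uniform $x_1,x_2,x_3$,
$$\mathbb{E}[f(x_1)f(x_2)f(x_3)f(x_1+x_2+x_3)]=\sum_\alpha\hat f(\alpha)^4 .$$

For a real vector $v$, let $\|v\|$ be its ordinary, unnormalized Euclidean length, and let

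$$T_s(v)=\max_{|S|\le s}\sum_{i\in S}v_i .$$

Applying Cauchy–Schwarz to each set $S$ gives

$$|T_s(v)-T_s(v')|\le\sqrt s\,\|v-v'\|. \tag{1}$$

From now on $\|f\|_2=1$, and $p$ is the vector of Fourier weights $p_\alpha=\hat f(\alpha)^2$. By Parseval, the best approximation to $f$ with spectrum in a set $S$ has squared error $1-\sum_{\alpha\in S}p_\alpha$. Hence

$$\operatorname{dist}_2^2(f,\mathcal F_s)=1-T_s(p). \tag{2}$$

## 3 A simple upper bound for testing Fourier sparsity

### 3.1 Two moments under affine restrictions

Let $N=2^t$. Choose $a\in\mathbb{F}_2^n$ and a matrix $L\in\mathbb{F}_2^{n\times t}$ uniformly and independently; $L$ need not be injective. For $y,b\in\mathbb{F}_2^t$, define

$$g(y)=f(a+Ly),\qquad q_b=\hat g(b)^2+\frac{1-\|g\|_2^2}{N}. \tag{3}$$

The second term of $q_b$ vanishes when $f$ is $\pm1$-valued. It is what allows us to treat unbounded $f$.

The buckets $B_b=\{\alpha: L^{\mathsf T}\alpha=b\}$ partition $\mathbb{F}_2^n$. Denote their total and largest weights by

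$$w_b=\sum_{\alpha\in B_b}p_\alpha,\qquad u_b=\max_{\alpha\in B_b}p_\alpha ,$$

both taken to be $0$ for an empty bucket. The vectors $w$ and $u$ depend on $L$ but not on $a$.

**Lemma 3.1** (Two moments).

*(a) For every $L$, we have $\mathbb{E}_a[q]=w$.*

*(b) $\mathbb{E}_{a,L}\|q\|^2\le\|p\|^2+3/N$.*

*Proof.* (a) Since $\chi_\alpha(a+Ly)=\chi_\alpha(a)\chi_{L^{\mathsf T}\alpha}(y)$, we have $\hat g(b)=\sum_{\alpha\in B_b}\hat f(\alpha)\chi_\alpha(a)$. Parseval in the variable $a$ gives $\mathbb{E}_a[\hat g(b)^2]=w_b$. Each point $a+Ly$ is uniform, so $\mathbb{E}_a\|g\|_2^2=1$.

(b) Set $c(0)=1$, and $c(z)=\mathbb{E}_y[g(y)g(y+z)]$ for $z\ne0$. This is the autocorrelation of $g$ with $1-\|g\|_2^2$ added at the origin, so $\hat c(b)=q_b$. By Parseval,

$$\|q\|^2=\frac1N+\frac1N\sum_{z\neq0}c(z)^2 .$$

It therefore suffices to show that $\mathbb{E}_{a,L}[c(z)^2]\le\|p\|^2+2/N$ for each $z\ne0$.

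For distinct $y_1,y_2,y_3$, the vectors $(1,y_i)$ are linearly independent over $\mathbb{F}_2$. Their images $a+Ly_i$ under the uniform matrix $[\,a\mid L\,]$ are thus independent and uniform, and likewise for two distinct points. Now

$$c(z)^2=\mathbb{E}_{y,y'}\big[g(y)\,g(y+z)\,g(y')\,g(y'+z)\big].$$

Fix $y,y'$ and average the product over $a,L$.

- If $y'\in\{y,y+z\}$, the product is $g(y)^2g(y+z)^2$, whose mean is $\|f\|_2^4=1$. This case covers a $2/N$ fraction of the pairs.
- Otherwise $y,\ y+z,\ y'$ are distinct, so $f$ is evaluated at three independent uniform points and at their sum. The mean is $\sum_\alpha\hat f(\alpha)^4=\|p\|^2$.

Averaging over $y,y'$ gives the required bound. $\square$

### 3.2 Concentration of the restricted spectrum

**Lemma 3.2.** $\ \mathbb{E}_{a,L}\|q-w\|^2\le\mathbb{E}_{a,L}\|q-u\|^2\le3/N$.

*Proof.* Fix $L$. The mean of a random vector minimizes expected squared distance, so Lemma 3.1(a) gives $\mathbb{E}_a\|q-w\|^2\le\mathbb{E}_a\|q-u\|^2$.

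In each bucket, $u_b^2\le\sum_{\alpha\in B_b}p_\alpha^2\le u_bw_b$. Summing over $b$ gives $\|u\|^2\le\|p\|^2\le u\cdot w$. Therefore

$$\mathbb{E}_a\|q-u\|^2=\mathbb{E}_a\|q\|^2-2\,u\cdot w+\|u\|^2\le\mathbb{E}_a\|q\|^2-\|p\|^2 .$$

Average over $L$ and apply Lemma 3.1(b). $\square$

### 3.3 Proof of Theorem 1.2

---

**Algorithm 1:** RESTRICT-AND-TRANSFORM

**Input:** Parameters $s,\epsilon,\delta$, and an oracle for $f$ with $\|f\|_2=1$

**Output:** YES or NO

**Procedure:**

1. Let $N=2^t$ be the least power of two with $N\ge36s/\epsilon^2$. Draw $a$ and $L$, and query $f(a+Ly)$ for every $y\in\mathbb{F}_2^t$.
2. Compute $q$ from (3).
3. Answer YES if $T_s(q)\ge1-\delta-\epsilon/2$, and NO otherwise.

---

The queries are nonadaptive, and there are at most $N<72s/\epsilon^2$ of them.

The maxima of distinct buckets are weights of distinct frequencies, and any $s$ frequencies lie in at most $s$ buckets. Hence

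$$T_s(u)\le T_s(p)\le T_s(w). \tag{4}$$

**The close case.** By (2) and (4), $T_s(w)\ge1-\delta$. By (1), the answer NO forces $\|q-w\|^2\ge\epsilon^2/(4s)$.

**The far case.** By (2) and (4), $T_s(u)\le1-\delta-\epsilon$. By (1), the answer YES forces $\|q-u\|^2\ge\epsilon^2/(4s)$.

In either case, Lemma 3.2 and Markov's inequality bound the probability of error by

$$\frac3N\cdot\frac{4s}{\epsilon^2}\le\frac13 .$$

This proves Theorem 1.2. $\square$

**Remark 3.3.** The same queries estimate the distance itself. By (1), (2), (4) and Lemma 3.2, the number $1-T_s(q)$ approximates $\operatorname{dist}_2^2(f,\mathcal F_s)$ with mean squared error at most $6s/N$. Given the query answers, the fast Walsh–Hadamard transform computes it in $O(N\log N)$ arithmetic operations.

## 4 A matching lower bound for nonadaptive testers

Theorem 1.2 does not depend on this section.

### 4.1 Spectral structure of the hard functions

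Let $m=2^k$ satisfy $s\le m<2s$, and put $\mu_0=1/2$ and $\mu_1=1/2+2\epsilon$. For $i\in\{0,1\}$, define a distribution $\mathcal D_i$ as follows. Choose $x_0\in\mathbb{F}_2^k$ uniformly. Independently, choose $h:\mathbb{F}_2^{n-k}\to\{-1,1\}$ with independent values of mean $\mu_i$. Set

$$f(x,y)=\sqrt m\;\mathbf 1[x=x_0]\;h(y).$$

Every such function has $\|f\|_2=1$.

**Lemma 4.1.** *Under $\mathcal D_i$, as $n\to\infty$, the quantity $\operatorname{dist}_2^2(f,\mathcal F_s)$ converges in probability to $d_i=1-(s/m)\mu_i^2$.*

*Proof.* We have $\hat f(\alpha,\beta)^2=\hat h(\beta)^2/m$ for each of the $m\ge s$ values of $\alpha$. By (2), the distance equals $1-(s/m)\max_\beta\hat h(\beta)^2$.

The mean of $\hat h(\beta)$ is $\mu_i$ for $\beta=0$, and $0$ otherwise. Let $M=2^{n-k}$ and fix $\eta>0$. By Hoeffding's inequality, the probability that some $\hat h(\beta)$ is more than $\eta$ from its mean is at most $2Me^{-M\eta^2/2}$, which tends to $0$. $\square$

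### 4.2 Proof of Theorem 1.3

Since $d_0-d_1=(s/m)(2\epsilon+4\epsilon^2)>\epsilon$, we can choose $\delta$ with $d_1<\delta<d_0-\epsilon$. Consider a nonadaptive tester making at most $Q$ queries. By Lemma 4.1, its acceptance probabilities under $\mathcal D_1$ and $\mathcal D_0$ differ by at least $1/3-o(1)$, which exceeds $1/4$ for large $n$. Fix its coins so that this gap persists. The query set is now fixed.

Let $P_i$ be the joint law of $x_0$ and the answers under $\mathcal D_i$. Given $x_0$, queries with $x\neq x_0$ return $0$, while distinct queries with $x=x_0$ reveal independent signs. The expected number of revealed signs is at most $Q/m$.

A sign is positive with probability $3/4+\epsilon$ under $\mathcal D_1$ and $3/4$ under $\mathcal D_0$. The Kullback–Leibler divergence between these two laws, in nats, is at most their $\chi^2$-divergence, which is $16\epsilon^2/3$. Pinsker's inequality and the chain rule give

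$$2\left(\frac14\right)^2\le \mathrm{KL}(P_1\,\|\,P_0)\le\frac Qm\cdot\frac{16\epsilon^2}{3}.$$

Thus $Q\ge 3m/(128\epsilon^2)\ge s/(43\epsilon^2)$. $\square$

## 5 Conclusion

The dimension-free nonadaptive query complexity of tolerant Fourier sparsity testing is $\Theta(s/\epsilon^2)$ for $\epsilon\le1/4$, and the upper bound needs only two moments of one random vector. The proof is short because it measures the error of the whole vector in Euclidean norm, so no coefficient has to be controlled individually.

Our lower bound uses both nonadaptivity and function values of size about $\sqrt s$. It leaves open whether adaptive testers, or testers for Boolean functions, can make do with fewer queries.
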